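# Riemannian Neural Optimal Transport in High Dimension: Linear Complexity and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Neural Optimal Transport (RNOT) was proposed to escape the curse of dimensionality for optimal transport (OT) on manifolds. Its known rates assume that the unknown potential has a number of derivatives proportional to the dimension $p$, and their constants are uncontrolled as $p$ grows. We prove guarantees that are linear in $p$, from assumptions on the data. The setting is a pair of weakly interacting Gibbs measures on a product of compact analytic manifolds, with no curvature, log-concavity, lattice or finite-range condition. We solve the Monge–Ampère equation in a Barron-type space with bounds independent of $p$. Consequently, for any $\eta>0$ and weak enough interaction, an RNOT network with $O(p\,\varepsilon^{-4-\eta})$ parameters approximates the exact OT map at every point, with root-mean-square error $\varepsilon$ per coordinate. On bounded-degree graphs, $O(p\,\varepsilon^{-\eta})$ parameters suffice, and semi-dual stochastic gradient descent learns the map from $O(\varepsilon^{-4})$ samples in time linear in $p$. Anchor-based maps can require $e^{\Omega(p)}$ anchors on these problems, however they are smoothed. Finally, OT has a phase transition of its own. For measures that are local bi-Lipschitz images of the uniform measure, the OT map can have Lipschitz constant $e^{\Omega(p)}$, and the transport cost is NP-hard to approximate.

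## 1 Introduction

A generative model based on optimal transport (OT) moves a reference distribution onto the data by the map of least cost. On a Riemannian manifold, this map is the exponential of the gradient of a potential (McCann, 2001). Many high-dimensional manifolds met in practice are products of small ones: tori of torsion angles, powers of $SO(3)$ for chains of rigid frames, and powers of a compact group in lattice gauge theory. One therefore wants to know how the cost of representing and learning the map grows with the number of factors.

Micheli et al. (2026a) showed that maps with finitely many outputs suffer from the curse of dimensionality (CoD). They proposed Riemannian Neural OT (RNOT), which takes the $c$-transform of a neural network, and observed that it remains accurate as the dimension $p$ grows. They proved that $O(\varepsilon^{-4p/(3(kp+1))})$ parameters suffice when the prepotential is of class $C^{kp,1}$. This describes the limit $\varepsilon\to0$ on one fixed manifold. The implied constant depends on the manifold and on the $C^{kp,1}$ norm of an unknown function. Even infinite smoothness does not by itself make uniform approximation tractable in high dimension (Novak and Woźniakowski, 2009). The dependence of RNOT on the dimension thus remained open.

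**The main contribution** of this paper is to prove linear dependence for weakly interacting Gibbs measures, and to show that the theory changes at strong interaction.

- **Separation (Section 3).** Maps built from anchor points need exponentially many anchors for a weakly coupled chain of angles. This includes the soft-min maps that the earlier lower bound does not cover.
- **Regularity (Section 4).** At weak interaction, the OT potential has an expansion whose coefficients are summable at each factor, uniformly in $p$.
- **Complexity (Section 5).** RNOT needs only linearly many parameters. On bounded-degree graphs, semi-dual training takes linear time and a number of samples independent of $p$.
- **Phase transition (Section 6).** At strong interaction, dimension-free regularity fails and approximating the cost becomes NP-hard, even though both measures remain trivial to sample.

The perturbations we treat are small only per factor. Their density ratios are typically $e^{\Theta(p)}$, so the usual perturbation theory of the Monge–Ampère equation does not apply. Our key estimate is that the Hessian of the potential is bounded in operator norm, while its dependence on any one factor is bounded in trace norm. Together these bounds control the log-determinant without a factor of $p$.

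## 2 Background

Throughout, $\mathcal N\subset\mathbb R^D$ is a compact connected real-analytic submanifold without boundary, of dimension $p_0\ge1$. It carries an analytic Riemannian metric, not necessarily the induced one. We work on $\mathcal M=\mathcal N^n$ with the product metric, so $p=np_0$. We write $d$ for geodesic distance, $c=\frac12d^2$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

### 2.1 Background on Optimal Transport and RNOT

For $\psi\in C(\mathcal M)$, set
$$\psi^c(x)=\min_y\{c(x,y)-\psi(y)\},\qquad T_\psi(x)\in\operatorname*{arg\,min}_y\{c(x,y)-\psi(y)\}.$$
Functions of the form $\psi^c$ are called $c$-concave. We use two facts from McCann (2001).

1. If $\mu$ has a density, the OT map $T_\star$ from $\mu$ to $\nu$ exists and is unique. It equals $T_{\psi_\star}$, where the *prepotential* $\psi_\star$ is a $c$-concave minimizer of the semi-dual loss
$$\mathcal R(\psi)=-\int\psi^c\,d\mu-\int\psi\,d\nu .$$
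2. If $\psi$ is $c$-concave and differentiable at $y$, then $y$ minimizes $c(x,\cdot)-\psi$ exactly when $x=\exp_y(-\nabla\psi(y))$.

An RNOT map is a map $T_\psi$ in which $\psi$ is a neural network applied to an injective feature map. Our feature map is the inclusion $\mathcal M\subset\mathbb R^{nD}$. Networks are feedforward graphs, with one parameter per edge and per bias (Yarotsky, 2017). We write
$$\mathrm{RMSE}_\mu(T,S)^2=\int d(T(x),S(x))^2\,d\mu(x).$$
The diameter of $\mathcal M$ is of order $\sqrt n$, so an error $\varepsilon\sqrt n$ means a root-mean-square error $\varepsilon$ per factor.

### 2.2 Background on Gibbs Measures

We start from a transport problem on one factor.

**Assumption 2.1 (Reference Pair).** The probability measures $\mu_0,\nu_0$ on $\mathcal N$ have positive analytic densities. There is a smooth $c$-concave $\psi_0$ such that $\tau(y)=\exp_y(-\nabla\psi_0(y))$ is a diffeomorphism, $\tau_\#\nu_0=\mu_0$, and $\tau(y)\notin\mathrm{Cut}(y)$ for all $y$.

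On every $\mathcal N$, such a $\psi_0$ exists when $\mu_0=\nu_0$, namely $\psi_0=0$. It exists for every pair of positive analytic densities on a flat torus (Cordero-Erausquin, 1999) or a round sphere (Loeper, 2011).

Fix a bounded open neighbourhood $\mathcal O$ of $\mathcal N$ in $\mathbb C^D$.

**Definition 2.2 (Interaction).** An interaction is a sum $V=\sum_{\emptyset\ne A\subset[n]}V_A(y_A)$, where each $V_A$ is bounded and holomorphic on $\mathcal O^A$. For $K\ge1$, its strength is
$$\|V\|_K=\max_i\sum_{A\ni i}K^{|A|}\sup_{\mathcal O^A}|V_A|.$$
It *lives on* a graph $\mathsf G$ with vertex set $[n]$ if $V_A=0$ whenever $A$ is not connected in $\mathsf G$.

For interactions $U,V$ that are real on $\mathcal M$, we study
$$\mu\propto e^{-U}\mu_0^{\otimes n},\qquad \nu\propto e^{-V}\nu_0^{\otimes n}.\tag{1}$$
For example, $V=\sum_{i<j}J_{ij}\cos(y_i-y_j)$ on $\mathbb T^n$, with $J$ symmetric, has strength proportional to $\max_i\sum_j|J_{ij}|$. The matrix $J$ may be dense.

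Constants may depend on $\mathcal N,\mu_0,\nu_0,\mathcal O$ and on the parameters fixed in a statement. **They never depend on $n$, on the interactions, or on the accuracy $\varepsilon$.**

## 3 Why Smoothed Anchors Still Suffer in High Dimensions

A Riemannian Convex Potential Map (Cohen et al., 2021) with a soft minimum has potential $-\gamma\log\sum_{j\le m}e^{-(c(x,y^j)+b_j)/\gamma}$. Its output is not finitely supported, so quantization bounds do not apply to it.

Call $T$ an *$m$-anchor map* if, almost everywhere,
$$T(x)=\exp_x\Big(\sum_{j=1}^m w_j(x)\log_x y^j\Big),\qquad w_j\ge0,\quad\sum_jw_j=1,$$
for fixed anchors $y^j$ and arbitrary measurable weights. This class contains the soft-min maps for every $\gamma$, and all maps with $m$ outputs.

**Theorem 3.1 (CoD Barrier for Anchor Maps).** There is $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$ and $n\ge3$. Let $\mu$ be uniform on $\mathbb T^n$, and let $\nu\propto\exp\big(\beta\sum_{i\in\mathbb Z/n}\cos(y_i-y_{i+1})\big)$. Every $m$-anchor map with $\mathrm{RMSE}_\mu(T,T_\star)\le\beta\sqrt n/16$ satisfies
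$$m\ge\exp\big(\beta^2n/(2048\pi^2)\big).$$

The proof is in Appendix B.2. The next two sections show that RNOT solves the same problem with $O(n)$ parameters.

## 4 Dimension-Free Regularity of Riemannian Optimal Transport

**A basis adapted to the reference pair.** Let $h(y)$ be the Hessian at $y$ of $c(\tau(y),\cdot)-\psi_0$. It is positive definite by Lemma B.1. The operator
$$Lf=-\operatorname{div}_{\nu_0}(h^{-1}\nabla f)$$
is elliptic and self-adjoint on $L^2(\nu_0)$. Let $e_0=1,e_1,\dots$ be real orthonormal eigenfunctions, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ for $e_1,e_2,\dots$. Put $\chi_j=e_j/\|e_j\|_{C^2}$, where the norm is the largest of the suprema of the function, its gradient and its Hessian. For $\alpha\in\mathbb N_0^n$, set
$$\chi_\alpha(y)=\prod_i\chi_{\alpha_i}(y_i),\qquad\langle\alpha\rangle=\prod_i(1+\alpha_i),\qquad\Psi_0(y)=\sum_i\psi_0(y_i).$$
Given a graph, let $\ell(\alpha)\le\infty$ be the least size of a connected set containing $\operatorname{supp}\alpha$, and put $\omega_\alpha=2^{\ell(\alpha)}\langle\alpha\rangle$.

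**Theorem 4.1 (Dimension-Free Expansion of the Prepotential).** For every integer $a\ge1$ there are $K,\delta_0,C_1,\kappa>0$ with the following property. For every $n$ and every pair (1) with $\delta:=\|U\|_K+\|V\|_K\le\delta_0$:

1. The map $T_\star$ is a $C^1$ diffeomorphism, and $T_\star$ and $T_\star^{-1}$ are $C_1$-Lipschitz.
2. There is a prepotential $\psi_\star=\Psi_0+\sum_{\alpha\ne0}\theta^\star_\alpha\chi_\alpha$ with
$$\max_i\sum_{\alpha:\,\alpha_i\ne0}\langle\alpha\rangle^a|\theta^\star_\alpha|\le C_1\delta.\tag{2}$$
3. For all $x,y\in\mathcal M$,
$$c(x,y)-\psi_\star(y)-\psi_\star^c(x)\ge\kappa\,d(y,T_\star(x))^2.\tag{3}$$
4. If $U$ and $V$ live on a graph, then $|\theta^\star_\alpha|\le C_1\delta\,\omega_\alpha^{-a}$.

The proof is in Appendix B.1. Since $\langle\alpha\rangle\ge2^{|\operatorname{supp}\alpha|}$, the bound (2) gives exponential decay in the *number* of variables that a term involves. This is what yields polynomial complexity, and it holds even when every factor interacts with every other.

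## 5 RNOT Has Linear Complexity in the Dimension

We treat representation first and training second.

**Step 1: Uniform Approximation by Networks of Linear Size.**

**Theorem 5.1 (Linear-Size RNOT).** Fix $\eta>0$ and $\Delta\ge1$. There are $K,\delta_0,C>0$ such that, whenever $\|U\|_K+\|V\|_K\le\delta_0$ and $0<\varepsilon\le\frac12$, some ReLU network $\hat\psi$ satisfies
$$d\big(T_{\hat\psi}(x),T_\star(x)\big)\le\varepsilon\sqrt n$$
for every $x$ and every choice of minimizer. Its number of parameters is at most

- $C\,p\,\varepsilon^{-4-\eta}$ in general;
- $C\,p\,\varepsilon^{-\eta}$ if $U,V$ live on a graph of maximum degree at most $\Delta$.

The proof is in Appendix B.3. In the second case, replacing $\varepsilon$ by $\varepsilon/\sqrt n$ gives *unnormalized* error $\varepsilon$ with $O(p^{1+\eta}\varepsilon^{-\eta})$ parameters.

**Step 2: Training on the Semi-Dual.** We train the last layer of the product-unit network
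$$\psi_\theta=\Psi_0+\sum_{\alpha\in I}\theta_\alpha\chi_\alpha,\qquad I=\{\alpha\ne0:\omega_\alpha\le\Omega\}.$$
Put $\varrho_\alpha=C_1\delta_0\omega_\alpha^{-a}$. The values of $a$ and $\Omega$ are chosen in the proof.

**Algorithm 1.** Start from $\theta=0$. For $t=1,\dots,N$:

1. Draw independent samples $X_t\sim\mu$ and $Y_t\sim\nu$.
2. Compute $\tilde y\approx T_{\psi_\theta}(X_t)$ by $O(\log(1/\varepsilon))$ steps of the iteration in Lemma B.2(c).
3. Subtract $\frac{\varrho_\alpha}{2\sqrt N}\big(\chi_\alpha(\tilde y)-\chi_\alpha(Y_t)\big)$ from each $\theta_\alpha$, and clip to $[-\varrho_\alpha,\varrho_\alpha]$.

Return the average $\bar\theta$ of the parameters used in the $N$ rounds.

The algorithm uses the graph and the reference pair, but not $U$ or $V$. We count arithmetic operations and function evaluations on a single factor at unit cost. On a torus with uniform reference measures, the $\chi_j$ are scaled sines and cosines, and the inner iteration is $y\leftarrow x+\nabla\psi_\theta(y)$.

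**Theorem 5.2 (Dimension-Free Sample Complexity).** The constants in Theorem 5.1 can be chosen so that the following also hold.

1. If $U,V$ live on a given graph of maximum degree at most $\Delta$, Algorithm 1 achieves
$$\mathbb E\,\mathrm{RMSE}_\mu(T_{\psi_{\bar\theta}},T_\star)^2\le\varepsilon^2n$$
with $N\le C\varepsilon^{-4}$ sample pairs and at most $C\,p\,\varepsilon^{-4-\eta}$ operations.
2. Without any graph, mirror descent on the semi-dual achieves the same error with $N\le C\varepsilon^{-4}\log(1/\varepsilon)\log(p/\varepsilon)$ sample pairs.

The proof is in Appendix B.4.

## 6 Optimal Transport Has Its Own Phase Transition

One might expect weak interaction to matter only because it makes $\mu$ and $\nu$ easy to sample. The following family shows otherwise.

Take a hypergraph with $k$ vertices and $k'$ edges, possibly repeated, and index the coordinates of $\mathbb T^n$, $n=k+k'$, by its vertices and edges. For $o\in\{0,\pi\}$, define the *parity model*
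$$\nu_{\beta,o}\propto\exp\Big(\beta\sum_v\cos2y_v+\beta\sum_e\cos\Big(y_e-\sum_{v\in e}y_v-o\Big)\Big).$$
Call it *$\Gamma$-bounded* if $\beta$, the edge sizes and the vertex degrees are at most $\Gamma$.

Under $\nu_{\beta,o}$, the variables $y_v$ and the residuals $y_e-\sum_{v\in e}y_v-o$ are independent. Hence a $\Gamma$-bounded parity model is the image of the uniform measure under a coordinatewise diffeomorphism followed by a sparse shear. This map is bi-Lipschitz with constants depending only on $\Gamma$, and each output depends on at most $\Gamma+1$ inputs. For small $\beta$, Sections 4 and 5 apply. For large $\beta$, the optimal map behaves very differently.

**Theorem 6.1 (Exponential Loss of Regularity).** There are $\Gamma,c_0>0$ and, for infinitely many $n$, a $\Gamma$-bounded parity model $\nu$ on $\mathbb T^n$ with the following properties. If $\mu$ is uniform, then:

1. $\mathrm{Lip}(T_\star)\ge e^{c_0n}$;
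2. every map $T$ with $\mathrm{RMSE}_\mu(T,T_\star)\le c_0\sqrt n$ has $\mathrm{Lip}(T)\ge c_0\sqrt n$.

**Theorem 6.2 (Hardness at Fixed Accuracy).** There are $\Gamma,c_0>0$ such that it is NP-hard to estimate $W_2^2(\mu,\nu)$ within $c_0n$, given two $\Gamma$-bounded parity models on $\mathbb T^n$.

The proofs are in Appendices B.5 and B.6. An efficiently evaluable approximation of $T_\star$ yields an estimate of $W_2$ by sampling. Thus polynomial-time learning does not extend to all bounded interactions unless $\mathrm{NP}\subseteq\mathrm{BPP}$. All these examples have $C^\infty$ potentials (Cordero-Erausquin, 1999), so they satisfy the smoothness hypothesis of Micheli et al. (2026a) at every order.

## 7 Discussion and Limitations

For weakly interacting measures on product manifolds, RNOT escapes the CoD with linear complexity, and it is exponentially more efficient than anchor maps. Neither smoothness of the potential nor the existence of a simple generator guarantees tractability beyond this regime.

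The threshold $\delta_0$ is not explicit and depends on $\eta$. The data must be analytic, and a single high-dimensional sphere is not covered. The training theorem concerns fixed product features, and we do not claim that its exponent $4$ is optimal. Theorem 3.1 concerns one anchor layer. Section 6 gives no lower bound on the size of an RNOT network whose inner minimization is solved exactly. Whether such networks remain small at strong interaction is open.

## Appendix A. Related Work

**Neural OT on manifolds.** Anchor potentials are due to Cohen et al. (2021), and implicit $c$-transform layers to Rezende and Racanière (2021). Micheli et al. (2026a) introduced RNOT and the passage from uniform approximation of the prepotential to pointwise approximation of the map. We follow that passage, with (3) replacing their point-dependent constant. Algorithm 1 is a clipped version of their semi-dual training. Micheli et al. (2026b) prove universality for an entropic variant.

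**Rates in high dimension.** Hütter and Rigollet (2021) derive estimation rates from the stability of the semi-dual, which we also use. Dimension-independent rate exponents are known when the potential is assumed to lie in a Barron class (Divol et al., 2022), or when the map is assumed to be increasingly smooth in successive coordinates (Ponnoprat and Imaizumi, 2025). Theorem 4.1 derives structure of this kind from the densities, with all coordinates equally important. Zech and Marzouk (2022) treat triangular, non-optimal maps when the importance of the coordinates decays. Our sampling argument is Maurey's, as used by Barron (1993).

**Transport of Gibbs measures.** The closest methodological precedent is Guionnet and Shlyakhtenko (2014), who solve a free Monge–Ampère equation by contraction in an algebra of power series. Kolesnikov and Zaev (2017) construct optimal maps from certain stationary Gibbs measures to the Gaussian. Lüscher (2010) expands non-optimal trivializing maps for lattice gauge fields in the coupling. Weighted interaction norms and complex couplings are classical tools (Israel, 1976).

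**Obstructions.** Biroli and Mézard (2026) discuss exponentially steep OT maps onto a two-mode target. Our targets have no such bottleneck. The proof of Theorem 6.1 adapts the overlap gap method (Gamarnik and Sudan, 2017; Chen et al., 2019; Huang and Sellke, 2022). Taşkesen et al. (2023) prove #P-hardness of semi-discrete OT at high precision, whereas Theorem 6.2 concerns fixed accuracy per coordinate.

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

*Proof strategy.* We seek $\psi_\star=\Psi_0+u$. Lemmas B.1 and B.2 reduce the problem to an equation for $u$. Lemma B.3 constructs a Banach algebra in which the inverse of the linearized operator gains two derivatives. Lemma B.4 bounds the nonlinear terms uniformly in $n$, after which a contraction argument applies.

Fix smooth vector fields $Z_1,\dots,Z_{m_0}$ on $\mathcal N$ with $\sum_b\langle\xi,Z_b\rangle Z_b=\xi$ for all tangent vectors $\xi$. One obtains them by multiplying local orthonormal frames by functions whose squares sum to one. For $z\in\mathbb R^{m_0}$, set
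$$q_z=\sum_bz_bZ_b,\qquad E_z(y)=\exp_y\big(-\nabla\psi_0(y)-q_z(y)\big).$$
Since $E_0=\tau$, the map $E_z$ is a diffeomorphism for small $z$. Writing $^*$ for the pullback of densities, define $J_0$ and $B$ by
$$E_z^*\mu_0=e^{J_0(\cdot,z)}\nu_0,\qquad B_{bb'}(y,z)=\big\langle(dE_z)^{-1}\partial_{z_b}E_z(y),Z_{b'}(y)\big\rangle .$$
Note that $J_0(y,0)=0$.

**Lemma B.1 (One Factor).** There are $r,\kappa>0$ such that:

(a) $E_z(y)$, $J_0$ and $B$ extend smoothly to complex $z$ with $|z|_\infty\le r$, holomorphically in $z$, with $E_z(y)\in\mathcal O$.

(b) $h$ is positive definite, and $(d\tau)^{-1}\partial_{z_b}E_z|_{z=0}=-h^{-1}Z_b$.

(c) Let $z$ be real with $|z|_\infty\le r$, and put $F=c(E_z(y),\cdot)-\psi_0$. Whenever $|\xi|=d(y,\exp_y\xi)$,
$$F(\exp_y\xi)\ge F(y)+\langle q_z(y),\xi\rangle+2\kappa|\xi|^2 .$$

*Proof.* (a) In analytic charts, each function is an analytic function of $z$, $y$, and the values and first derivatives of $\nabla\psi_0$ and the $Z_b$ at $y$. This gives local extensions. They agree on overlaps by the identity theorem in $z$, and compactness gives a uniform $r$.

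(b) By fact 2 of Section 2.1 and the injectivity of $\tau$, the point $y$ is the unique minimizer of $F$ when $z=0$. Hence $h\succeq0$ and $-\nabla\psi_0(y)=\log_y\tau(y)$. The injectivity domain is open, so for small $z$,
$$\nabla_2c(E_z(y),y)-\nabla\psi_0(y)=q_z(y).\tag{4}$$
Let $M=\nabla_1\nabla_2c(\tau(y),y)$, which is invertible off the cut locus. Differentiating (4) at $z=0$ gives $M\,d\tau=-h$ and $M\,\partial_{z_b}E_z=Z_b$. Both claims follow.

(c) For $\xi$ in a small fixed ball, use (4), the positivity of $h$, and Taylor's formula. Outside that ball, $F(\exp_y\xi)-F(y)$ has a positive lower bound at $z=0$, by uniqueness and compactness. After subtracting $\langle q_z,\xi\rangle$, half of this bound persists for small $z$. Since $|\xi|\le\operatorname{diam}\mathcal N$, decreasing $r$ and $\kappa$ finishes the proof. ∎

Let $Z_{ib}$ and $L_i$ act on the $i$-th factor, and put $\mathcal L=\sum_iL_i$. For $u\in C^2(\mathcal M)$, define
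$$z_{ib}=Z_{ib}u,\qquad H_{ib,jb'}=Z_{ib}Z_{jb'}u,\qquad S_u(y)=\big(E_{z_i(y)}(y_i)\big)_{i\le n}.$$
Thus $q_{z_i}=\nabla_iu$. We also write $B$ for the block-diagonal matrix with blocks $B(y_i,z_i)$.

The map $\xi\mapsto(\langle\xi,Z_{ib}\rangle)_{i,b}$ is an isometry. Therefore $\|H\|_{\rm op}$ and $\|\mathrm{Hess}\,u\|_{\rm op}$ differ by at most $C\max_i|\nabla_iu|$, and $y\mapsto z(y)$ has Lipschitz constant at most $\sup\|H\|_{\rm op}$. Call a real $u$ *tame* if $|\nabla_iu|\le\epsilon_1$ for all $i$ and $\|\mathrm{Hess}\,u\|_{\rm op}\le\epsilon_1$ everywhere.

**Lemma B.2 (Tame Prepotentials).** For a sufficiently small constant $\epsilon_1$, the following hold for tame $u$ and $\psi=\Psi_0+u$.

(a) $S_u$ is a diffeomorphism with $\|(dS_u)^{\pm1}\|_{\rm op}\le C$. Moreover $T_\psi=S_u^{-1}$, and
$$c(x,y)-\psi(y)-\psi^c(x)\ge\kappa\,d(y,T_\psi(x))^2\quad\text{for all }x,y.\tag{5}$$

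(b) $S_u^*\mu_0^{\otimes n}=e^{J(u)}\nu_0^{\otimes n}$, where
$$J(u)=\sum_iJ_0(y_i,z_i)+\operatorname{tr}\log(\mathrm{Id}+BH).\tag{6}$$
Also $\frac{d}{dt}J(tu)|_{t=0}=\mathcal Lu$.

(c) For each $x$, the map $y\mapsto\big(E_{z_i(y)}^{-1}(x_i)\big)_i$ is a $\frac12$-contraction of $\mathcal M$ with fixed point $T_\psi(x)$.

*Proof.* (a) By the chain rule,
$$dS_u=\Big(\bigoplus_i dE_{z_i}\Big)\Big(\mathrm{Id}+\sum_{i,b,b'}B_{bb'}(y_i,z_i)\,Z_{ib'}\otimes dz_{ib}\Big).\tag{7}$$
The first factor and its inverse are bounded. The second is within $C\epsilon_1$ of the identity. This bounds $(dS_u)^{\pm1}$.

Let $x=S_u(y)$, and let $y'=\exp_y\xi$ with $\xi$ minimizing. Sum Lemma B.1(c) over the factors, and use $u(y')\le u(y)+\langle\nabla u(y),\xi\rangle+\epsilon_1|\xi|^2/2$. This gives
$$c(x,y')-\psi(y')\ge c(x,y)-\psi(y)+\kappa\,d(y,y')^2 .$$
So $x$ determines $y$, and $S_u$ is injective. Its image is open and closed, so it is surjective. This proves (a).

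(b) Take determinants in (7) and use $\det(\mathrm{Id}+PQ)=\det(\mathrm{Id}+QP)$ to obtain (6). By Lemma B.1(b), the maps $S_0^{-1}\circ S_{tu}$ have velocity $(-h^{-1}\nabla_iu)_i$ at $t=0$. Their log-Jacobian with respect to $\nu_0^{\otimes n}$ is $J(tu)$. Its derivative at zero is the divergence of this velocity, which is $\mathcal Lu$.

(c) The map $z\mapsto E_z^{-1}(x_i)$ is $C$-Lipschitz, and $y\mapsto z(y)$ is $C\epsilon_1$-Lipschitz. A fixed point solves $S_u(y)=x$. ∎

**The algebra.** Let $P_0$ be the projection of $L^2(\nu_0)$ onto the constants. For $k\ge1$, let $P_k$ be the spectral projection of $L$ for $[4^{k-1}\lambda_1,4^k\lambda_1)$. Write $\mathsf H_k$ for the range of $P_k$. Put
$$s=(a+2)p_0+2,\qquad w_0=1,\qquad w_k=R\,2^{ks}\quad(k\ge1),$$
where $R\ge1$ is a large constant. For $\mathbf k\in\mathbb N_0^n$, let $f_{\mathbf k}=(\bigotimes_iP_{k_i})f$, and define
$$\|f\|=\sum_{\mathbf k}\Big(\prod_iw_{k_i}\Big)\|f_{\mathbf k}\|_{L^2(\nu_0^{\otimes n})},\qquad [f]=\max_l\sum_{\mathbf k:\,k_l\ge1}\|f_{\mathbf k}\|.$$
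Let $\mathcal A$ be the space of complex functions with $\|f\|<\infty$. Let $\mathcal A_0$ be its mean-zero subspace, and let $\Pi$ subtract the mean. On $\mathcal A_0$ we have $[f]\le\|f\|\le n[f]$, so $[\cdot]$ is a complete norm there. We will use that
$$\sum_{\mathbf k:\,k_l\ge1}\|f_{\mathbf k}\|\le\|f-g\|\quad\text{whenever $g$ does not depend on $y_l$.}\tag{8}$$

**Lemma B.3 (Linear Estimates).** If $R$ is large enough, then:

(a) $\|fg\|\le\|f\|\|g\|$ and $\|f\|_\infty\le\|f\|$.

(b) A smooth function $g$ of $y_A$ satisfies $\|g\|\le C^{|A|}\max_{A'\subset A}\|(\prod_{i\in A'}L_i^s)g\|_\infty$.

(c) Let $\mathbf k\ne0$ and $u_{\mathbf k}=\mathcal L^{-1}f_{\mathbf k}$. Put $\gamma_i=2^{k_i}\mathbf 1_{k_i\ge1}$, and let $|\gamma|$ be the Euclidean norm. Then
$$\|Z_{ib}u_{\mathbf k}\|\le C\frac{\gamma_i}{|\gamma|^2}\|f_{\mathbf k}\|,\qquad\|Z_{ib}Z_{jb'}u_{\mathbf k}\|\le C\frac{\gamma_i\gamma_j}{|\gamma|^2}\|f_{\mathbf k}\|.$$

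(d) If $f\in\mathcal A_0$ and $\mathcal L^{-1}f=\sum_\alpha\theta_\alpha\chi_\alpha$, then $\max_i\sum_{\alpha_i\ne0}\langle\alpha\rangle^a|\theta_\alpha|\le[f]/\lambda_1$.

*Proof.* On $\mathcal N$ we use the elliptic estimate $\|f\|_{H^t}^2\asymp\sum_k4^{kt}\|P_kf\|_2^2$, the embedding $H^{p_0}\subset L^\infty$, and Weyl's law $\lambda_j\asymp j^{2/p_0}$.

**Step 1: An interpolation bound.** Suppose a linear map $\mathsf T$ on a Hilbert space has norm at most $M$ into $L^2(\mathcal N)$, and at most $M2^{k(s+1)}$ into $H^{s+1}(\mathcal N)$. Then $\|P_j\mathsf T\|_{\rm op}\le CM\min\{1,2^{(k-j)(s+1)}\}$. Summing gives
$$\sum_jw_j\|P_j\mathsf T\|_{\rm op}\le CRM2^{ks},\tag{9}$$
with $C$ independent of $R$.

**Step 2: Products.** Let $\mathsf T_{kl}$ be multiplication, viewed as a linear map on the Hilbert tensor product $\mathsf H_k\otimes\mathsf H_l$. Suppose $1\le l\le k$. Write an element of this space as $F=\sum_jf_j\otimes e_j$, with $e_j$ running over the eigenbasis of $\mathsf H_l$.

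Let $D_1,D_2$ be fixed differential operators of orders $t_1,t_2$. For each $y$,
$$\Big(\sum_j|D_2e_j(y)|^2\Big)^{1/2}=\sup_{g\in\mathsf H_l,\ \|g\|_2\le1}|D_2g(y)|\le C2^{l(t_2+p_0)}.$$
By Cauchy–Schwarz,
$$\Big\|\sum_jD_1f_j\,D_2e_j\Big\|_2\le C2^{k(t_1+t_2)}2^{lp_0}\|F\|_2 .$$
By the Leibniz rule, (9) therefore applies with $M=C2^{lp_0}$. For large $R$, it gives
$$\sum_jw_j\|P_j\mathsf T_{kl}\|_{\rm op}\le w_kw_l .$$
This inequality is immediate if $k=0$ or $l=0$.

Operator norms multiply under Hilbert tensor products. Hence $\|f_{\mathbf k}g_{\mathbf l}\|\le\|f_{\mathbf k}\|\|g_{\mathbf l}\|$, and summing proves the product bound. Evaluation at a point has norm at most $w_k$ on $\mathsf H_k$ when $R$ is large. Tensorizing this completes (a).

**Step 3: The remaining claims.** For (b), let $A'=\operatorname{supp}\mathbf k$. Then $g_{\mathbf k}=0$ unless $A'\subset A$, and
$$\|g_{\mathbf k}\|_2\le\prod_{i\in A'}(4^{k_i-1}\lambda_1)^{-s}\,\Big\|\Big(\prod_{i\in A'}L_i^s\Big)g\Big\|_2 .$$
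Multiply by the weights and sum the geometric series.

For (c), apply (9) on $\mathsf H_k$ to $Z_b$ with $M=C2^k$, and to $Z_bZ_{b'}$ with $M=C4^k$. Both operators vanish on $\mathsf H_0$. Then use $\mathcal L\ge\lambda_1|\gamma|^2/4$ on the block $\mathbf k$.

For (d), let $e_j\in\mathsf H_k$ with $k\ge1$. Both $1+j$ and $\dim\mathsf H_k$ are at most $C2^{kp_0}$, and $\|e_j\|_{C^2}\le C2^{k(p_0+2)}$. Thus $\sum_{e_j\in\mathsf H_k}(1+j)^a\|e_j\|_{C^2}\le w_k$ for large $R$. The sum of $\langle\alpha\rangle^a|\theta_\alpha|$ over the block $\mathbf k$ is therefore at most $\|u_{\mathbf k}\|\le\|f_{\mathbf k}\|/\lambda_1$. ∎

**Lemma B.4 (Nonlinear Estimates).** There are $r_0,K_0,C>0$ with the following property, also for complex interactions. With $u=\mathcal L^{-1}f$, the maps $f\mapsto J(u)$ and $f\mapsto U\circ S_u$ are holomorphic from $\{f\in\mathcal A_0:[f]<r_0\}$ to $\mathcal A$. They satisfy
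$$[J(u)]\le C,\qquad[U\circ S_u]\le C\|U\|_{K_0}.$$
Moreover $[V]\le\|V\|_{K_0}$, and $|z_{ib}|$ and $\|H\|_{\rm op}$ are everywhere at most $C[f]$.

*Proof.* Put $\epsilon=[f]$ and fix a factor $l$. Let $f'=\sum_{k_l=0}f_{\mathbf k}$, and mark with a prime the objects built from $f'$. Then $z'$ and $H'$ do not depend on $y_l$. Also $z'_l=0$, and the rows of $H'$ indexed by $l$ vanish. We compare each term with its primed version and apply (8).

**Step 1: First derivatives.** Since $\sum_i\gamma_i\le|\gamma|^2$, Lemma B.3(c) gives
$$\|z_{ib}\|,\ \|z'_{ib}\|\le C\epsilon,\qquad\sum_{i,b}\|z_{ib}-z'_{ib}\|\le C\epsilon.\tag{10}$$
Choose $r_0\le1$ so that the first two norms are at most $r/2$.

**Step 2: Second derivatives.** For a matrix $X$ over $\mathcal A$, let $|X|$ be the matrix of the norms of its entries. Then $|XY|\le|X||Y|$ entrywise. Put $v^{\mathbf k}_{ib}=\gamma_i/|\gamma|$. This vector has squared length $m_0$ and is supported over $\operatorname{supp}\mathbf k$.

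By Lemma B.3(c), we have $|H|,|H'|\le\bar H$ and $|H-H'|\le\bar H_l$ entrywise, where
$$\bar H=C\sum_{\mathbf k\ne0}\|f_{\mathbf k}\|\,v^{\mathbf k}(v^{\mathbf k})^\top$$
and $\bar H_l$ is the same sum restricted to $k_l\ge1$. Both matrices are positive semidefinite. For a real vector $\xi$, Cauchy–Schwarz gives
$$\xi^\top\bar H\xi\le Cm_0\sum_{\mathbf k}\|f_{\mathbf k}\|\sum_{i\in\operatorname{supp}\mathbf k}|\xi_i|^2\le Cm_0\,\epsilon|\xi|^2 .$$
Taking also the trace of $\bar H_l$, we obtain
$$\|\bar H\|_{\rm op}\le C\epsilon,\qquad\|\bar H_l\|_{\rm tr}\le C\epsilon.\tag{11}$$
The series for $u$ converges in $C^2$, and the pointwise bounds in the lemma follow.

**Step 3: Substitution.** Let $\Xi(y_A,z_A)$ be smooth, and holomorphic in $z_A$ on the polydisc of radius $r$. Suppose $\|\Xi(\cdot,z_A)\|\le M$ for each constant $z_A$ in the closed polydisc. By Cauchy's formula, its Taylor coefficient of multi-degree $\mathbf m$ has norm at most $Mr^{-|\mathbf m|}$. Substituting the functions in (10) into the series gives
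$$\|\Xi(y,z)\|\le2^{m_0|A|}M,\qquad\|\Xi(y,z)-\Xi(y,z')\|\le\frac2r\,2^{m_0|A|}M\sum_{i\in A,\,b}\|z_{ib}-z'_{ib}\|.\tag{12}$$
For $J_0$ and the entries of $B$, Lemma B.3(b) allows $M=C$.

For $\Xi=U_A((E_{z_i}(y_i))_{i\in A})$, we can take $M=C^{|A|}\sup|U_A|$. Indeed, $g\mapsto L^s(g\circ E_z)(y)$ is a bounded combination of derivatives of $g$ at a point in a fixed compact subset of $\mathcal O$. It therefore has norm at most $C$ on bounded holomorphic functions. Apply this in one variable at a time, and use Lemma B.3(b). The same argument gives $\|V_A\|\le C^{|A|}\sup|V_A|$.

**Step 4: The interactions.** Choose $K_0$ to absorb these constants. Then $[V]\le\|V\|_{K_0}$ by (8). By (10) and (12),
$$\Big\|U\circ S_u-\sum_{A\not\ni l}U_A\circ S_{u'}\Big\|\le\|U\|_{K_0}\Big(1+\sum_{i,b}\|z_{ib}-z'_{ib}\|\Big)\le C\|U\|_{K_0}.$$
The subtracted function does not depend on $y_l$, so (8) applies.

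**Step 5: The Jacobian.** The function $\sum_iJ_0(y_i,z'_i)$ does not depend on $y_l$, because $J_0(y_l,0)=0$. By (10) and (12), it is within $C\epsilon$ of the unprimed sum.

Now put $X=BH$ and $X'=B'H'$. The matrix $X'$ does not depend on $y_l$, because the $l$-th block of $B'$ multiplies zero rows. By (10) and (12), the block-diagonal matrices $|B|$ and $|B'|$ have operator norm at most $C$, and $|B-B'|$ has trace norm at most $C\epsilon$. Entrywise,
$$|X|,|X'|\le\bar X:=(|B|+|B'|)\bar H,\qquad|X-X'|\le\bar Y:=|B-B'|\bar H+|B'|\bar H_l .$$
By (11), $\|\bar Y\|_{\rm tr}\le C\epsilon$, and $\|\bar X\|_{\rm op}\le\frac12$ if $r_0$ is small. Telescoping gives, for $t\ge1$,
$$\|\operatorname{tr}X^t-\operatorname{tr}X'^t\|\le t\operatorname{tr}(\bar Y\bar X^{t-1})\le C\epsilon\,t\,2^{1-t}.$$
Summing the logarithmic series and using (8) proves $[J(u)]\le C$. For fixed $n$, all the series above converge uniformly in $\mathcal A$, which proves holomorphy. ∎

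*Proof of Theorem 4.1.* Take $K=2^aK_0$.

**Step 1: Solve the equation.** Define
$$\mathcal G(f)=\Pi J(\mathcal L^{-1}f)-f,\qquad\mathcal F(f)=\Pi\big(U\circ S_{\mathcal L^{-1}f}-V\big)-\mathcal G(f).$$
The map $\mathcal G$ is holomorphic and bounded by a constant on the ball $[f]<r_0$. By Lemma B.2(b), $\mathcal G(0)=0$ and $D\mathcal G(0)=0$. Cauchy's estimates give $\|D\mathcal F(f)\|_{\rm op}\le C(\delta+[f])$ for $[f]<r_0/2$, in the norm $[\cdot]$. Also $[\mathcal F(0)]\le C\delta$.

For small $\delta_0$, the map $\mathcal F$ is therefore a $\frac12$-contraction of a fixed small ball into itself. Its fixed point satisfies
$$[f]\le C\delta,\qquad[f-\Pi(U\circ S_0-V)]\le C\delta^2.\tag{13}$$
This argument uses only $\|U\|_{K_0}+\|V\|_{K_0}\le\delta$. The fixed point is the uniform limit of the iterates from zero. It is therefore real for real data, and holomorphic in any parameters on which the data depend holomorphically.

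**Step 2: Identify the OT map.** For small $\delta_0$, the function $u=\mathcal L^{-1}f$ is tame. The fixed-point equation says that $J(u)-U\circ S_u+V$ is constant. By Lemma B.2, $S_u$ pushes $\nu$ to $\mu$.

Put $\psi_\star=\Psi_0+u$. The inequality $\psi_\star^c(x)+\psi_\star(y)\le c(x,y)$ is an equality whenever $x=S_u(y)$. Hence $\psi_\star$ is $c$-concave and $T_\star=S_u^{-1}$. Claims 1–3 follow from Lemma B.2(a), Lemma B.3(d) and (13).

**Step 3: Connected clusters.** Multiply $U_A$ and $V_A$ by $\prod_{i\in A}t_i$, where $t\in\mathbb C^n$ and $|t_i|<2^a$. By Step 1 and Lemma B.3(d), the resulting coefficient $\theta_\alpha(t)$ is holomorphic and bounded by $C_1\delta\langle\alpha\rangle^{-a}$.

Suppose $t$ vanishes outside a set $Q$. Consider the closed subspace of $\mathcal A_0$ formed by sums of functions, each depending on one connected component of $Q$. For $f$ in this subspace, $z_i=0$ outside $Q$, and $BH$ is block diagonal over the components. Each surviving interaction also lies in one component. Thus $\mathcal F$ preserves the subspace, and the fixed point belongs to it. In particular, $\theta_\alpha(t)=0$ if $|Q|<\ell(\alpha)$.

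Every monomial in the Taylor series of $\theta_\alpha$ therefore has degree at least $\ell(\alpha)$. Restrict to $t_1=\dots=t_n$ and apply the Schwarz lemma at the value $1$. This gains the factor $2^{-a\ell(\alpha)}$ and proves claim 4. ∎

### B.2 Proof of Theorem 3.1

Put $F(x)=\sum_i\cos(x_i-x_{i+1})$. With uniform reference measures, $\mathcal L$ is minus the Laplacian. Hence $\mathcal LF=2F$ and $\mathbb E_\mu|\nabla F|^2=n$.

**Step 1: The optimal displacement.** Apply (13) with source and target exchanged, so that $U=-\beta F$ and $V=0$. Lemma B.3(c) gives $T_\star(x)=x+\xi^\star(x)$, where
$$\big|\xi^\star_i-\tfrac\beta2\partial_iF\big|\le C\beta^2 .$$
For small $\beta_0$, it follows that $|\xi^\star_i|\le\pi/3$ and $\mathbb E\langle\xi^\star,\nabla F\rangle\ge\beta n/4$.

**Step 2: Anchor displacements.** For fixed $y$, let
$$G_y(x)=\langle\log_xy,\nabla F(x)\rangle=-\sum_i\sin(x_i-x_{i+1})\big(\log_{x_i}y_i-\log_{x_{i+1}}y_{i+1}\big).$$
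This has mean zero, and changing one coordinate changes it by at most $8\pi$. The bounded differences inequality gives $\mathbb Ee^{\lambda G_y}\le e^{8\pi^2n\lambda^2}$. So the displacement $\xi=\sum_jw_j\log_xy^j$ satisfies
$$\mathbb E\langle\xi,\nabla F\rangle\le\mathbb E\max_jG_{y^j}\le4\pi\sqrt{2n\log m}.$$

**Step 3: Comparison.** Since $|\xi_i-\xi^\star_i|\le4\pi/3$, we have $|\xi-\xi^\star|\le2d(T(x),T_\star(x))$. By Cauchy–Schwarz,
$$\beta n/4-4\pi\sqrt{2n\log m}\le2\sqrt n\,\mathrm{RMSE}_\mu(T,T_\star)\le\beta n/8 .$$
Rearranging proves the theorem. ∎

### B.3 Proof of Theorem 5.1

By (3), every choice of minimizer satisfies $\kappa\,d(T_{\hat\psi}(x),T_\star(x))^2\le2\|\hat\psi-\psi_\star\|_\infty$. It suffices to reach $\|\hat\psi-\psi_\star\|_\infty\le Cn\varepsilon^2$ and then rescale $\varepsilon$ by a constant. Note that $\sum_\alpha|\theta^\star_\alpha|\le Cn$ by (2).

**Step 1: Truncation on a graph.** At most $(e\Delta)^j$ connected sets of size $j$ contain a given vertex (Borgs et al., 2013). Let $a_0=\lceil\log_2(4e\Delta)\rceil$. Since $\sum_{j\ge1}j^{-a_0}\le2$,
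$$\sum_{\alpha:\,\alpha_i\ne0}\omega_\alpha^{-a_0}\le\sum_{j\ge1}\big(2e\Delta\,2^{-a_0}\big)^j\le1.\tag{14}$$
Take $a>a_0$ and $\Omega=\varepsilon^{-2/(a-a_0)}$. By (14) and Theorem 4.1, the set $I=\{\alpha\ne0:\omega_\alpha\le\Omega\}$ satisfies
$$|I|\le n\Omega^{a_0},\qquad\sum_{\alpha\notin I}|\theta^\star_\alpha|\le Cn\varepsilon^2.\tag{15}$$

**Step 2: Sampling in the general case.** Here take $\Omega=\varepsilon^{-2/a}$. By (2), discarding the terms with $\langle\alpha\rangle>\Omega$ costs at most $Cn\varepsilon^2$.

Let $\Theta\le Cn$ be the sum of the remaining $|\theta^\star_\alpha|$. If $\Theta>0$, draw $M=\lceil n\varepsilon^{-4}\log(1/\varepsilon)\rceil$ independent indices with probabilities $|\theta^\star_\alpha|/\Theta$. Average the corresponding functions $\Theta\operatorname{sgn}(\theta^\star_\alpha)\chi_\alpha$.

A product of $\varepsilon^3$-nets of $\mathcal N$ has log-cardinality at most $Cn\log(1/\varepsilon)$. By Hoeffding's inequality and a union bound, some realization has error at most $Cn\varepsilon^2$ on this net. Each retained $\chi_\alpha$ has at most $\log_2\Omega$ nonconstant factors. Leaving the net therefore adds at most $2\Theta\varepsilon^3\log_2\Omega\le Cn\varepsilon^2$.

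**Step 3: ReLU realization.** We use two results of Yarotsky (2017, Theorem 1 and Proposition 3). A function of $C^t$ norm one on a $D$-dimensional cube can be approximated within $\epsilon$ using $C\epsilon^{-D/t}\log(2/\epsilon)$ parameters. Multiplication on $[-1,1]^2$ can be approximated within $\epsilon$ using $C\log(2/\epsilon)$ parameters.

Only the $\chi_j$ with $j<\Omega$ occur. Weyl's law and Sobolev embedding give $\|\chi_j\|_{C^t}\le C_t\Omega^{2t}$. Extend these functions and $\psi_0$ to a cube, using a tubular retraction and a cutoff. Approximate each within $\varepsilon^3$, on every factor. This takes at most
$$C_t\,n\,\Omega^{2D+1}\varepsilon^{-3D/t}\log(1/\varepsilon)$$
parameters.

Form each $\chi_\alpha$ by successive multiplications of accuracy $\varepsilon^3$, clipping factors and partial products to $[-1,1]$. Each term costs $C\log^2(1/\varepsilon)$ further parameters and has error at most $2\varepsilon^3\log_2\Omega$. The total error is at most $Cn\varepsilon^2$. Choosing $t$ and $a$ large in terms of $\eta$ and $\Delta$ gives both size bounds. ∎

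### B.4 Proof of Theorem 5.2

Again it suffices to reach squared error $Cn\varepsilon^2$. Decrease $\delta_0$ so that $C_1\delta_0\le\epsilon_1$.

**Step 1: The loss controls the map.** Suppose that
$$\max_i\sum_{\alpha_i\ne0}\langle\alpha\rangle|\theta_\alpha|\le C_1\delta_0.\tag{16}$$
Then $\sum_\alpha\theta_\alpha\chi_\alpha$ is tame. Indeed, each block row of its Hessian has sum of norms at most $\sum_{\alpha_i\ne0}|\operatorname{supp}\alpha||\theta_\alpha|\le\epsilon_1$, and the gradient bound is immediate. Writing $\mathcal R(\theta)=\mathcal R(\psi_\theta)$, inequality (5) gives
$$\mathcal R(\theta)-\mathcal R(\psi_\star)=\int\big[c(x,T_\star x)-\psi_\theta(T_\star x)-\psi_\theta^c(x)\big]d\mu\ge\kappa\,\mathrm{RMSE}_\mu(T_{\psi_\theta},T_\star)^2.\tag{17}$$

For part 1, use the set $I$ from (15). By (14), the whole clipping box satisfies (16), and $\sum_\alpha\varrho_\alpha\le Cn$. The box contains the restriction $\theta^I$ of $\theta^\star$ to $I$. By (15), $\mathcal R(\theta^I)-\mathcal R(\psi_\star)\le Cn\varepsilon^2$.

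**Step 2: Approximate gradients.** The sample loss $\mathcal R_t(\theta)=-\psi_\theta^c(X_t)-\psi_\theta(Y_t)$ is convex in $\theta$. By Lemma B.2(c), after $\lceil2\log_2(1/\varepsilon)\rceil$ inner steps, $\tilde y$ is within $C\varepsilon^2\sqrt n$ of the minimizer. The inner objective is $C\sqrt n$-Lipschitz. Hence $g_{t,\alpha}=\chi_\alpha(\tilde y)-\chi_\alpha(Y_t)$ satisfies
$$\mathcal R_t(\theta_t)-\mathcal R_t(\theta^I)\le\langle g_t,\theta_t-\theta^I\rangle+Cn\varepsilon^2.\tag{18}$$

**Step 3: Regret.** Let $\sigma_\alpha=\varrho_\alpha/(2\sqrt N)$. Clipping does not increase the distance to $\theta^I_\alpha$, and $|g_{t,\alpha}|\le2$. Telescoping the squared distances gives
$$\sum_tg_{t,\alpha}(\theta_{t,\alpha}-\theta^I_\alpha)\le\frac{\varrho_\alpha^2}{2\sigma_\alpha}+2N\sigma_\alpha=2\varrho_\alpha\sqrt N .$$
Sum over $\alpha$, take expectations in (18), and use convexity. This yields
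$$\mathbb E\,\mathcal R(\bar\theta)-\mathcal R(\psi_\star)\le Cn\big(N^{-1/2}+\varepsilon^2\big).$$
By (17), $N=\lceil\varepsilon^{-4}\rceil$ suffices. Listing $I$ takes $n\,\mathrm{poly}(\Omega)$ operations, and each round takes at most $C(n+|I|)\log^3(1/\varepsilon)$. Taking $a$ large proves part 1.

**Step 4: No graph.** Take $I=\{\alpha\ne0:\langle\alpha\rangle\le\varepsilon^{-2}\}$, so that $\log(2|I|)\le C\log(1/\varepsilon)\log(n/\varepsilon)$. By (2), truncation to $I$ costs at most $Cn\varepsilon^2$. The convex set (16) contains $\theta^I$ and lies in an $\ell^1$ ball of radius $Cn$.

On such a set, with gradients bounded by $2$ in $\ell^\infty$, mirror descent has regret at most $Cn\sqrt{N\log(2|I|)}$ (Nemirovski et al., 2009). Using this bound in Step 3 proves part 2. ∎

### B.5 Proof of Theorem 6.1

For $s\in\{\pm1\}^k$, define the *codeword* $y(s)\in\{0,\pi\}^n$ by $\cos y_v=s_v$ and $\cos y_e=\prod_{v\in e}s_v$. The codewords form a subgroup of $\mathbb T^n$. Let $\nu_{\infty,0}$ be uniform on it, and let $\nu_{\infty,\pi}$ be its translate by $\pi$ in every edge coordinate. Rounding each $y_v$ to $\{0,\pi\}$ and each residual to zero shows that
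$$W_2(\nu_{\beta,o},\nu_{\infty,o})\le\varsigma\sqrt n,\tag{19}$$
where $\varsigma$ depends only on $\beta$ and the largest edge size, and $\varsigma\to0$ as $\beta\to\infty$.

Write $\sigma_i(s)=\cos y_i(s)$ and $q(s,s')=k^{-1}\sum_vs_vs'_v$. Put $\epsilon=10^{-3}$. Choose $q_1\in(\frac12,1)$ so that, for each $s$, at most $2^{\epsilon k}$ vectors $s'$ have $q(s,s')\ge q_1$. Choose an odd $r$ with $q_1^r\le\epsilon$, and put $q_2=2^{-1/r}\in(q_1,1)$. We next choose a large degree $\Delta$, then $\beta$, and finally let $k\to\infty$ through multiples of $r$.

**Step 1: The hypergraph.** Take as edges the blocks of $\Delta$ independent uniform partitions of $[k]$ into $r$-sets, so $k'=\Delta k/r$. For fixed $s$ with coordinate average $\bar s$, the sum $\sum_e\prod_{v\in e}s_v$ has mean $k'(\bar s^{\,r}+O(r^2/k))$.

Generate the partitions by random permutations. A transposition changes the sum by at most $4$. By Azuma's inequality, a deviation of $\epsilon k'/2$ has probability at most $2\exp(-\epsilon^2\Delta k/(128r^2))$. For large $\Delta$, a union bound over $s$ applies, and $k\le\epsilon n$. We can thus fix a hypergraph with
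$$\Big|\frac1n\sum_i\sigma_i(s)\sigma_i(s')-q(s,s')^r\Big|\le3\epsilon\quad\text{for all }s,s'.\tag{20}$$

**Step 2: The nearest codeword.** Represent $x_i$ in $[-\pi,\pi]$ and put $g_i=\pi/2-|x_i|$. Under $\mu$, the $g_i$ are independent, centred and uniform, with variance $v_0=\pi^2/12$. Since $d(x_i,y_i(s))=\pi/2-g_i\sigma_i(s)$,
$$c(x,y(s))=Q(x)-\tfrac\pi2\mathcal H_x(s),\qquad\mathcal H_x(s)=\sum_ig_i\sigma_i(s),\qquad Q(x)=\sum_i\Big(\frac{\pi^2}8+\frac{g_i^2}2\Big).$$
Set $\mathcal E=\sqrt{2v_0nk\log2}$, which is a constant multiple of $n$. We claim that
$$\mathbb E\max_s\mathcal H_x(s)\ge0.99\,\mathcal E.\tag{21}$$

Greedy selection gives at least $2^{(1-\epsilon)k}$ vectors with pairwise overlaps below $q_1$. By (20), their energies have correlations at most $4\epsilon$. If the $g_i$ were Gaussian, the Sudakov–Fernique inequality would bound the expected maximum below by $(\sqrt{(1-4\epsilon)(1-\epsilon)}-o(1))\mathcal E$.

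To return to uniform variables, replace the $g_i$ one at a time in $\lambda^{-1}\log\sum_se^{\lambda\mathcal H_x(s)}$, as in Lindeberg's method (Chatterjee, 2005). Its third derivatives are at most $8\lambda^2$. The two expected maxima therefore differ by $O(k/\lambda+n\lambda^2)$. For $\lambda=(k/n)^{1/3}$, this is $O((k/n)^{1/6}\mathcal E)$ with a universal constant. Taking $\Delta$ large proves (21).

**Step 3: An overlap gap.** Let $x\sim\mu$, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[-\pi,\pi]$. For $t\in[0,n]$, put
$$x^t_i=x_i+\min\{1,(t-i+1)_+\}\,\xi_i .$$
Each $x^t$ is uniform. At an integer time $j$, the first $j$ coordinates have been resampled.

There are at most $2^{(1+\epsilon)k}$ pairs with $q(s,s')\in[q_1,q_2]$. For such a pair, (20) shows that $\sigma_i(s)=\sigma_i(s')$ for at most $0.76n$ indices. So $\mathcal H_x(s)+\mathcal H_{x^j}(s')$ has variance at most $3.52\,v_0n$.

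A centred uniform variable of variance $v_0$ satisfies $\mathbb Ee^{\lambda g}\le e^{\lambda^2v_0/2}$. The probability that some such pair reaches $1.9\,\mathcal E$ is therefore at most
$$2^{(1+\epsilon-3.61/3.52)k}\le2^{-k/50}.$$
Passing from $\lfloor t\rfloor$ to $t$ changes an energy by at most $\pi$. Thus, with probability tending to one,
$$\mathcal H_x(s)+\mathcal H_{x^t}(s')<1.92\,\mathcal E\quad\text{for all $t$ and all pairs with }q(s,s')\in[q_1,q_2].\tag{22}$$

**Step 4: Optimal transport finds near-maximizers.** Let $\mathrm{dist}(y)$ be the distance from $y$ to the set of codewords. Call $(x,y)$ *$\zeta$-good* if
$$\mathrm{dist}(y)\le\zeta\sqrt n,\qquad c(x,y)-Q(x)\le-0.99\,\tfrac\pi2\mathcal E+\zeta n .$$
The cost is $\pi\sqrt n$-Lipschitz in $y$. For a small constant $\zeta$, goodness therefore implies $\mathcal H_x(s)\ge0.96\,\mathcal E$, where $y(s)$ is a codeword nearest to $y$.

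Extend the overlap by $\tilde q(y,y')=k^{-1}\sum_v\cos y_v\cos y'_v$. It is $k^{-1/2}$-Lipschitz in each argument. Put $q_0=(q_1+q_2)/2$ and $w=(q_2-q_1)/4$, and require also that $2\zeta\sqrt{n/k}\le w$. On the event (22),
$$|\tilde q(y,y')-q_0|>w\quad\text{whenever $(x,y)$ and $(x^t,y')$ are $\zeta$-good.}\tag{23}$$

Choose $\beta$ with $\pi\varsigma\le\zeta/4$, and let $\nu=\nu_{\beta,0}$. The nearest-codeword map pushes $\mu$ to $\nu_{\infty,0}$, by translation invariance. Hence (19) and (21) give
$$\mathbb E[c(x,T_\star x)-Q(x)]\le-0.99\,\tfrac\pi2\mathcal E+\zeta n/4,\qquad\mathbb E\,\mathrm{dist}(T_\star x)^2\le\zeta^2n/16 .$$

Now $c(x,T_\star x)=\psi_\star^c(x)+\psi_\star(T_\star x)$. Each of $\psi_\star^c$, $\psi_\star$, $Q$ and $\mathrm{dist}^2$ changes by at most $\pi^2$ when one coordinate changes. Both $\mu$ and $\nu$ are generated by independent variables, each affecting at most $\Delta+1$ coordinates. By the bounded differences inequality, there is $c_1>0$ such that, for large $n$,
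$$\mathbb P\big((x,T_\star x)\text{ is $\zeta/2$-good}\big)\ge1-e^{-c_1n}.\tag{24}$$

**Step 5: Proof of claim 1.** Divide $[0,n]$ into $\lceil e^{c_1n/2}\rceil$ equal intervals. With probability tending to one, (22) holds and $(x^t,T_\star x^t)$ is $\zeta$-good at every endpoint.

On this event, the overlap $\tilde q(T_\star x,T_\star x^t)$ is at least $1-w>q_0$ at $t=0$. At $t=n$ its arguments are independent samples of $\nu$, so it has mean zero and variance at most $1/k$. It therefore ends below $q_0$ with probability tending to one. By (23), it changes by at least $2w$ across one interval. Hence
$$2w\le k^{-1/2}\,\mathrm{Lip}(T_\star)\,\pi n\,e^{-c_1n/2},$$
which proves claim 1.

**Step 6: Proof of claim 2.** Suppose that $\mathrm{Lip}(T)$ and $\mathrm{RMSE}_\mu(T,T_\star)$ are both at most $c_0\sqrt n$, with $c_0$ small. By (24) and Markov's inequality, $(x,Tx)$ is $\zeta$-good with probability at least $0.9$.

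Let $m_j=\mathbb E\,\tilde q(Tx,Tx^j)$. Comparison with $T_\star$ gives $m_0>q_0>m_n$. Also $|m_{j+1}-m_j|\le\pi c_0\sqrt{n/k}\le w/2$. So some $j$ has $|m_j-q_0|\le w/2$.

The Poincaré inequality on the torus bounds the variance of this overlap by $4c_0^2n/k$. It therefore lies within $w$ of $q_0$ with probability at least $0.9$. With probability at least $0.7$, both pairs are also $\zeta$-good. This contradicts (23) for large $n$. ∎

### B.6 Proof of Theorem 6.2

There is $\epsilon_2>0$ such that estimating the maximum cut of a cubic graph on $k$ vertices within $\epsilon_2k$ is NP-hard (Berman and Karpinski, 1999). Given such a graph, repeat each edge $M$ times, so that $n\le3Mk$. Take $\mu=\nu_{\beta,0}$ and $\nu=\nu_{\beta,\pi}$.

The measures $\nu_{\infty,0}$ and $\nu_{\infty,\pi}$ are uniform on a subgroup and on one of its cosets. Every displacement between them lies in that coset, and translation by any element of the coset is a transport map. Therefore
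$$W_2^2(\nu_{\infty,0},\nu_{\infty,\pi})=\pi^2\min_s\big(\#\{v:s_v=-1\}+M\,\mathrm{uncut}(s)\big),$$
where $\mathrm{uncut}(s)$ counts the original edges whose endpoints have equal signs. By (19),
$$\Big|\frac{W_2^2(\mu,\nu)}{\pi^2M}-\min_s\mathrm{uncut}(s)\Big|\le\frac kM+4\varsigma k .$$
Choose the integers $M$ and $\beta$ large, and then $c_0$ small. An estimate of $W_2^2(\mu,\nu)$ within $c_0n$ now determines the maximum cut within $\epsilon_2k$. ∎
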